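# The Query Complexity of Estimating Kemeny's Constant on Large Graphs without Knowing the Spectral Gap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Monte Carlo algorithm for Kemeny's constant has to decide how long its walks should be. Existing algorithms take a bound on the spectral gap as input, stop by a rule that has no guarantee, or process every node. We determine, up to polylogarithmic factors, the cost of an estimate that is correct on every connected, simple, undirected graph. Suppose that the graph has $n$ nodes and unknown relaxation time $\tau$, and is accessed by degree and neighbor queries. For constant accuracy, the query complexity is

$$\tilde\Theta\Big(\min\big\{\,n^{4/5}\tau^{1/10}+n^{2/3}\tau^{5/6},\ \ n\sqrt\tau,\ \ n^2\,\big\}\Big).$$

One algorithm attains this bound for all $\tau$. The lower bound holds in the worst case over graphs with relaxation time at most $\tau$, for every $\tau$ above an absolute constant. In particular, the algorithm stops in time $\tilde O(n^{4/5})$ on expanders, and this exponent is optimal. On sparse expanders it stops in time $\tilde O(n^{2/3})$. The main idea is to certify that the slow eigenvalues contribute little, without certifying that there are none.

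**KEYWORDS:** Kemeny's constant; Monte Carlo algorithm; stopping rule; sublinear time; query complexity

## 1 INTRODUCTION

Kemeny's constant $\mathcal K$ is the expected time that a random walk needs to reach a target drawn from its stationary distribution. It is a standard measure of how well a network is connected. Li, Huang and Lee [10] showed that it can be estimated quickly on large real graphs by counting the returns of truncated walks to their starting nodes.

Their guarantee requires a truncation length computed from the spectral gap. Since the gap is rarely available, they also proposed a dynamic algorithm that lengthens the walks until the estimate stops changing. This rule works well in their experiments, but it has no guarantee, and it fails on some graphs (Section 3).

This raises the question of how soon a *correct* algorithm can stop. If a bound $\tau$ on the relaxation time is promised, sampling the starting nodes gives a cost that does not depend on $n$. Without a promise, a clique and a path with $O(n^{1/3})$ nodes in total can double $\mathcal K$. It is then unclear whether an algorithm can ever safely stop before it has looked at most nodes.

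We answer the question for the simple random walk on unweighted, undirected graphs. Define

$$\mathcal Q(n,\tau):=\min\big\{n^{4/5}\tau^{1/10}+n^{2/3}\tau^{5/6},\ n\sqrt\tau,\ n^2\big\}.$$

| Range of $\tau$ | up to $n^{2/11}$ | $n^{2/11}$ to $n$ | $n$ to $n^2$ | above $n^2$ |
|---|---|---|---|---|
| Order of $\mathcal Q$ | $n^{4/5}\tau^{1/10}$ | $n^{2/3}\tau^{5/6}$ | $n\sqrt\tau$ | $n^2$ |

Our contributions are the following.

- First, we give a Monte Carlo estimator that checks its own answer. Whatever its parameters and whatever the connected input graph, it is unlikely to accept a wrong estimate (Theorem 1).
- Second, we obtain an $(\epsilon,\delta)$-approximation algorithm that needs no spectral input. For constant accuracy it takes time $\tilde O(n^{4/5}\tau^{1/10}+n^{2/3}\tau^{5/6})$, and only the second term is needed on graphs with $O(n)$ edges (Theorem 2). To our knowledge, no earlier algorithm is both correct on all connected graphs and sublinear in $n$ on expanders.
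- Third, we extend this algorithm so that it makes $\tilde O(\mathcal Q(n,\tau)/\epsilon^2)$ queries for every $\tau$ (Theorem 3).
- Finally, we prove a matching worst-case lower bound for all $\tau$ above a constant, even for approximation within a factor of two (Theorem 4). Hence, up to logarithmic factors, stopping after $o(n)$ queries can be guaranteed exactly when $\tau$ is below $n^{2/5}$.

## 2 PRELIMINARIES

Let $G=(V,E)$ be a connected simple graph with $V=\{1,\dots,n\}$, $n\ge8$, and $m$ edges. An algorithm knows $n$. A *query* returns either the degree $d_v$ of a chosen node or a chosen entry of its adjacency list. Arithmetic operations and random draws have unit cost.

Write $\mathrm{vol}(S)=\sum_{v\in S}d_v$ and $\pi_v=d_v/(2m)$. For $f:V\to\mathbb R$, let

$$\|f\|^2=\sum_v d_vf(v)^2,\qquad \mathcal E(f)=\sum_{uv\in E}(f(u)-f(v))^2 .$$

Let $0=\sigma_1<\sigma_2\le\dots\le\sigma_n\le2$ be the eigenvalues of the normalized Laplacian. Choose corresponding eigenfunctions $f_i$ of the walk, orthonormal for $\|\cdot\|$, so that $\mathcal E(\sum c_if_i)=\sum\sigma_ic_i^2$. Kemeny's constant and the relaxation time are

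$$\mathcal K=\sum_{i\ge2}\frac1{\sigma_i},\qquad \tau=\frac1{\sigma_2}.$$

We use the following standard facts [1]. We have $1/2\le\tau\le\mathcal K$ and $(n-1)/2\le\mathcal K\le n^3$, and all mean hitting times are at most $n^3$. The effective resistance satisfies

$$R(u,v)=\sum_{i\ge2}\frac{(f_i(u)-f_i(v))^2}{\sigma_i}=\max_f\frac{(f(u)-f(v))^2}{\mathcal E(f)}.\tag{1}$$

Since $\|f_i-f_i(x)\|^2\ge1$ for $i\ge2$, every node $x$ satisfies

$$\mathcal K\le\sum_vd_vR(v,x).\tag{2}$$

Our algorithms use the *lazy* walk $\{X_t\}$. At each step it stays with probability $1/2$, and otherwise *moves* to a uniform neighbor. Its transition matrix $\mathbf P$ has eigenvalues $\lambda_i=1-\sigma_i/2\in[0,1]$. The path measure $\mathbb M:=\sum_vd_v\mathbb P_v$ is invariant under time shifts and time reversal.

Suppose that, for some $c$, a function $f$ is at least $c+\gamma$ on one of two sets $A,B$ and at most $c$ on the other. Then

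$$\sum_{v\in A}d_v\,\mathbb P_v\{\text{hit }B\text{ by time }t\}\le t\,\mathcal E(f)/\gamma^2.\tag{3}$$

To see this, decompose at the last visit to $A$ before $B$ is hit. By stationarity, each of the $t$ possible times contributes at most the effective conductance between $A$ and $B$. By Dirichlet's principle, this conductance is at most $\mathcal E(f)/\gamma^2$.

Fix $\epsilon,\delta\in(0,1/2)$ and let $L=\lceil C_0\ln(n/(\epsilon\delta))\rceil$, where $C_0$ is a large absolute constant. We use factors of $L$ to absorb constants, and $\tilde O$ hides powers of $L$. The abbreviation *w.h.p.* means with probability $1-e^{-\Omega(L)}$.

Let $\bar Y$ be the average of $r$ i.i.d. variables in $[0,b]$ with mean $\mu$, and let $0<\gamma\le1$. Bernstein's inequality gives, with probability at least $1-2e^{-L}$,

$$|\bar Y-\mu|\le\gamma\mu+\frac{2bL}{\gamma r}.\tag{4}$$

## 3 THE STATE-OF-THE-ART ALGORITHMS

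**Global algorithms.** ApproxKemeny [17] combines trace estimation with a Laplacian solver and takes time $\tilde O(m/\epsilon^2)$. Later methods sample spanning trees or forests [9, 11, 16]. All of them process every node.

**Truncated walks.** The algorithm of [10] truncates the series for $\mathcal K$ in terms of return probabilities. Xia and Zhang [16] sample the starting nodes and obtain time $\tilde O(\epsilon^{-3}l^4\sqrt n)$, where the walk length $l$ is computed from the spectral gap. They also point out that the dynamic rule of [10] lacks a guarantee.

That rule can fail even with exact traces. Join two cliques of size $n/2$ by one edge. Every term of the series after the initial $n-1$ has absolute value at most $2$. With a fixed epoch length and a threshold proportional to $n$, the rule returns $n+O(1)$. The function that equals $\pm1$ on the two cliques shows that $\mathcal K\ge m/2\approx n^2/8$.

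**Self-stopping and testing.** Ben-Hamou, Oliveira and Peres [2] estimate the size and mixing time of a graph from intersections of walks started at one node. In their model, sublinear self-stopping is impossible without side information. Cai, Chen and Peng [3] prove a linear query lower bound for a single effective resistance on general graphs. Collision-based testers [5, 8] distinguish expanders from graphs that are far from expanding. This does not suffice for $\mathcal K$, which a few edges can change greatly.

Our test builds on the collision and intersection ideas of [2, 5]. The new step is to control the truncation error by two quantities that can be checked locally: the *number* of slow eigenvalues and the *volume* of a region that traps the walk.

## 4 MONTE CARLO ALGORITHM WITH A CERTIFICATE

The algorithm of this section has three parameters: a time scale $T$, a guess $\kappa$ for $\mathcal K$, and a volume threshold $\omega$. A triple $(T,\kappa,\omega)$ is *admissible* if its entries are powers of two in $[1,Ln^4]$, with $T\ge2$ and $\kappa\ge T/L^2$. Set

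$$\ell=LT,\qquad \Theta=L^6\big(\omega\sqrt T+T+\sqrt n+nT/\sqrt\omega\big).\tag{5}$$

Call an index $i\ge2$ *slow* if $\sigma_i\le1/T$. Let $k$ be the number of slow indices, and let $\mathcal K_{\rm slow}=\sum_{i\text{ slow}}1/\sigma_i$.

### 4.1 Mathematical Framework

**Ranked walks.** We first need an inexpensive estimator of traces. We root each closed walk at its first node in some order, as in loop-measure proofs of Wilson's theorem [7]. We use a random order to keep the exploration local, as in [12].

Fix $U\subseteq V$. We take $U=V$ everywhere except in Theorem 3. Give each node $v$ an independent exponential clock of rate $d_v$, drawn when it is first needed. Nodes of $U$ precede all other nodes, and within each of the two groups a smaller clock comes first.

A *ranked walk* starts at a uniform node $v$. It stops when it hits a node that precedes $v$, or after $\ell$ steps. Let $1\le t_1<t_2<\cdots$ be the times at which it is at $v$. Each ranked walk uses fresh clocks.

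**Lemma 1.** *For $1\le t\le\ell$,*

$$n\,\mathbb E\sum_j\frac{\mathbb 1\{t_j=t\}}j=\frac{\mathrm{tr}(\mathbf P^t)}t .$$

*The expected number of steps taken from nodes of $U$ is $O(\ell+\mathcal K_U\log n)/n$, where*

$$\mathcal K_U:=\sum_{i\ge2}\sum_{v\in U}\frac{d_vf_i(v)^2}{\sigma_i},\qquad\text{so that }\ \mathcal K_V=\mathcal K .$$

*Proof.* Fix the order. Consider a closed walk of length $t$ whose first-ranked node occupies $j$ of its $t$ positions. Exactly $j$ of its $t$ cyclic shifts start at that node, and all shifts have the same probability. Summing over closed walks proves the identity.

A walk that starts outside $U$ takes no step from $U$. The order on $U$ has the law of the order of first appearance in an i.i.d. sequence $Z_1,Z_2,\dots$ drawn from $\pi_U:=\pi(\cdot\mid U)$. Let $h_s(u)$ be the expected number of steps taken from $U$ before a walk from $u$ hits $\{Z_1,\dots,Z_s\}$. Summed over all starting nodes, the expected cost is at most $\ell+\sum_{s\ge1}\mathbb E\,\pi_U(h_s)$.

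The function $h_s$ vanishes on $\{Z_1,\dots,Z_s\}$, and $(\mathbf I-\mathbf P)h_s=\mathbb 1_U$ elsewhere. Thus $\mathcal E(h_s)=2\,\mathrm{vol}(U)\,\pi_U(h_s)$. Let $\nu$ be the empirical distribution of $Z_1,\dots,Z_s$. Since $\nu(h_s)=0$, Cauchy–Schwarz gives

$$\pi_U(h_s)^2\le\mathcal E(h_s)\sum_{i\ge2}\frac{(\pi_U(f_i)-\nu(f_i))^2}{\sigma_i}.$$

The $i$-th numerator has expectation at most $\pi_U(f_i^2)/s$. Dividing by $\pi_U(h_s)$ and taking expectations, we get $\mathbb E\,\pi_U(h_s)\le2\mathcal K_U/s$. Use this bound for $s\le n^3$. For larger $s$, the probability that some node of $U$ has not appeared is at most $ne^{-s/n^2}$, and $h_s\le2n^3$. These terms sum to $O(1)$. □

**Slow eigenvalues force a large trap.** The next lemma is a higher-order analogue of the hitting time bound of Oliveira and Peres [14].

**Lemma 2.** *For all nodes $x,y$, we have $R(x,y)\le8(k+2)\sqrt T$.*

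*Proof.* Let $f:V\to[0,R]$ be the potential of the unit current between $x$ and $y$, where $R=R(x,y)$. The edges that cross any level in $(0,R)\setminus f(V)$ carry total current one. Hence $|f(u)-f(v)|\le1$ on every edge. Also, by Cauchy–Schwarz, every piecewise linear $\psi$ satisfies

$$\mathcal E(\psi\circ f)\le\sum_{uv\in E}|f(u)-f(v)|\cdot\Big|\int_{f(u)}^{f(v)}\psi'^2\Big|=\int_0^R\psi'^2 .$$

Let $s=8\sqrt T$, and choose $\lfloor R/s\rfloor$ disjoint open intervals $I_j\subset[0,R]$ of length $s$. Define $g_j(v)=\mathrm{dist}(f(v),\mathbb R\setminus I_j)$. Then $g=\sum c_jg_j$ satisfies $\mathcal E(g)\le s\sum c_j^2$.

Along a path from $x$ to $y$, at least $s/4$ nodes have their potential in the middle half of $I_j$. Thus $\|g\|^2\ge(s/4)^3\sum c_j^2$, and $\mathcal E(g)\le\|g\|^2/T$. The min-max principle gives $\lfloor R/s\rfloor\le k+1$. □

**Lemma 3.** *Suppose that $k\ge1$ and $\mathcal K_{\rm slow}\ge k\Theta$. Then there is a function $\varphi\ge0$ such that, with $W:=\mathrm{vol}\{\varphi\ge1\}$,*

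$$W\ge\omega,\qquad \mathrm{vol}\{\varphi\ge\tfrac34\}\le2W,\qquad \pi\{\varphi=0\}\ge\tfrac12,\qquad \mathcal E(\varphi)\le LW/\Theta .$$

*Proof.* Let $h=\sum_{i\text{ slow}}\pm f_i/\sqrt{\sigma_i}$. For every choice of signs, $h$ is orthogonal to the constants, $\|h\|^2=\mathcal K_{\rm slow}$, and $\mathcal E(h)=k$. By (1), Hoeffding's inequality and a union bound, some choice satisfies

$$\max_{u,v}(h(u)-h(v))^2\le2\ln(2n^2)\max_{u,v}R(u,v)\le Lk\sqrt T,$$

where the last step uses Lemma 2.

Subtract a $\pi$-median from $h$, which does not decrease its norm. Let $g$ be the positive or the negative part of the result, whichever has the larger norm. Then

$$\pi\{g=0\}\ge\tfrac12,\qquad \mathcal E(g)\le k,\qquad \|g\|^2\ge k\Theta/2,\qquad \max g^2\le Lk\sqrt T .$$

Choose $a>0$ to maximize $a^2\,\mathrm{vol}\{g\ge a\}$, and put $\varphi=g/a$. Maximality gives $\mathrm{vol}\{\varphi\ge3/4\}\le16W/9$.

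List the values of $g$ in decreasing order, repeating $g(v)$ exactly $d_v$ times. By maximality, the square of the $j$-th value is at most $a^2W/j$. Hence $\|g\|^2\le a^2W(1+\ln2m)$, which gives $a^2W\ge k\Theta/L$. It follows that $\mathcal E(\varphi)\le k/a^2\le LW/\Theta$ and $W\ge\Theta/(L^2\sqrt T)\ge\omega$. □

**Detecting a trap.** An *$N$-bundle* from $v$ is the set of nodes visited at times $T+1,\dots,2T$ by $N$ independent walks from $v$.

**Lemma 4.** *Let $D\ge1$, and let $H\subseteq V$ satisfy $|H|\le M\le2n$. Call a step* good *if it is a move into $H$ from a node of degree at least $D$. Suppose that a walk from $v$ makes at least $T/80$ good steps in expectation at times $T+1,\dots,2T$. If*

$$N\ge L^2\big(1+2\sqrt M/T+2\sqrt{M/D}\big),$$

*then two independent $N$-bundles from $v$ intersect with probability at least $0.9$.*

*Proof.* Let $b$ be the largest power of two that is at most $\min\{T,\sqrt D\}$. Then $N\ge L^2(1+\sqrt M/b)$. Some window of $b$ consecutive times contains at least $b/80$ good steps in expectation. Let $\Gamma$ be the set of nodes reached by good steps in this window, and let $p_u=\mathbb P\{u\in\Gamma\}$.

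Given the past, a step is good and reaches a specified node with probability at most $1/D$. So after a first such arrival at $u$, the expected number of further ones is at most $b/D\le1$. Therefore $\sum_up_u\ge b/160$.

Discard the nodes with $p_u<b/(320M)$, and group the others dyadically by $p_u$. Some group $H'$ satisfies $p\le p_u\le2p$ for a common $p$, and $\sum_{u\in H'}p_u\ge b/L$. Replace $\Gamma$ by $\Gamma\cap H'$. Then

$$q:=\sum_{u\in H'}p_u^2\ge\max\Big\{\frac{b^2}{L^2M},\ \frac{pb}L\Big\}.$$

Let $\Gamma'$ be an independent copy of $\Gamma$, so that $\mathbb E|\Gamma\cap\Gamma'|=q$. Condition on $\Gamma$. After any step of the second walk, the expected number of later good steps into $\Gamma$ within the window is at most $b^2/D\le1$. Hence $\mathbb E|\Gamma\cap\Gamma'|^2\le3q$. Also, $\sum_{u\in\Gamma}p_u$ has mean $q$ and is at most $2pb$.

Let $Z=\sum_{i,j\le N}|\Gamma_i\cap\Gamma_j'|$, where $i$ and $j$ run over the walks of the two bundles. Terms that share no walk are independent, so

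$$\mathbb P\{Z=0\}\le\frac{\mathrm{Var}\,Z}{(\mathbb EZ)^2}\le\frac{3qN^2+4pbqN^3}{q^2N^4}\le\frac{3L^2M}{N^2b^2}+\frac{4L}N\le0.1 .\qquad\square$$

A *scale* is a power of two $M\ge1$ with $\sqrt\omega/L\le M\le2n$. Define

$$N_M=\big\lceil L^3\big(1+\sqrt M/T+M/\sqrt\omega\big)\big\rceil .$$

A *trial* for $(v,w,M)$ draws independent $N_M$-bundles $A$ and $B$ from $v$, and $C$ from $w$. It *succeeds* if $A\cap B\ne\emptyset$ and $A\cap C=\emptyset$.

If $B$ and $C$ have the same law, then the success probability given $A$ has the form $p(1-p)$, so it is at most $1/4$. This holds whatever the degree distribution. A trap makes the success probability much larger.

**Lemma 5.** *Suppose that $k\ge1$ and $\mathcal K_{\rm slow}\ge k\Theta$. Then there are a scale $M$ and sets $V_1,V_0\subseteq V$ with the following properties.*

1. *$|V_1|\ge M/(8L)$, and every node of $V_1$ has degree at least $\omega/(2LM)$.*
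2. *$\pi(V_0)\ge1/4$.*
3. *For $v\in V_1$ and $w\in V_0$, a trial for $(v,w,M)$ succeeds with probability at least $0.8$.*

*Proof.* Take $\varphi$ and $W$ from Lemma 3, and let $S=\{\varphi\ge3/4\}$. By (5), every $N_M$ is at most $N^*:=4\Theta/(TL^3)$. Also $TN^*\mathcal E(\varphi)\le4W/L^2$.

*Few nodes leak.* Call $v\in S$ *leaky* if its walk hits $\{\varphi\le1/2\}$ by time $2T$ with probability above $1/(20N^*)$. Call $w\in\{\varphi=0\}$ leaky if its walk hits $\{\varphi>1/2\}$ by time $2T$ with probability above $1/(20N^*)$. By (3) and Markov's inequality, the leaky nodes have total volume $O(W/L^2)\le W/80$. Let $V_0$ be the set of non-leaky nodes of $\{\varphi=0\}$. This gives property 2.

*Many walks move among degrees at least their initial degree.* Call step $t$ *high* if it is a move, $X_0,X_{t-1},X_t\in S$, and both $X_{t-1}$ and $X_t$ have degree at least $d_{X_0}$. Let $\alpha_t=\mathbb M\{\text{step }t\text{ is high}\}$.

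For $T+2\le t\le2T$, consider the event that $X_0,\dots,X_t\in S$ and that steps $1$ and $t$ are moves. By (3), its measure is at least $W/4-32T\mathcal E(\varphi)\ge W/5$. The event is invariant under time reversal. So on at least half of it, the smallest degree among $X_0,X_1,X_{t-1},X_t$ is attained at $X_0$ or at $X_1$. Shifting time by one in the second case gives $\alpha_t+\alpha_{t-1}\ge W/10$.

Let $y_v$ be the expected fraction of high steps at times $T+1,\dots,2T$ for a walk from $v$. Pairing consecutive times gives $\sum_{v\in S}d_vy_v\ge W/20$. Since $\mathrm{vol}(S)\le2W$, the nodes with $y_v\ge1/80$ have volume at least $W/40$. Remove the leaky ones and group the others dyadically by degree. Some group $V_1$, with degrees in $[D,2D)$, has volume at least $W/L$.

*The choice of scale.* Let $H=\{u\in S:d_u\ge D\}$, and let $M$ be the power of two with $|H|\le M<2|H|$. We have

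$$\frac W{2LD}\le|V_1|\le|H|\le\frac{2W}D .$$

Thus $|V_1|\ge M/(8L)$ and $D\ge\omega/(2LM)$, which is property 1.

A high step of a walk from $V_1$ is a move between two nodes of $H$. Since $G$ is simple, such moves have $\mathbb M$-measure at most $|H|^2/2$ at each time. Hence $|H|^2/2\ge W/(80L)$, and $M$ is a scale.

Finally, $\sqrt{M/D}\le M\sqrt{2L/\omega}$, so Lemma 4 applies with $N=N_M$. Thus $A$ meets $B$ with probability at least $0.9$. Each of the events $A\subseteq\{\varphi>1/2\}$ and $C\subseteq\{\varphi\le1/2\}$ has probability at least $0.95$. This proves property 3. □

**Reference nodes.** To find a node of $V_0$, we use the sampling idea of Eden and Rosenbaum [4]. A *run* with threshold $\theta$ makes up to $\lceil7\sqrt n\rceil$ attempts. An attempt draws a uniform node $u$ and, if $d_u\le\theta$, keeps it with probability $d_u/\theta$. The run takes one lazy step from the first node that it keeps and outputs the endpoint. The *reference list* holds the outputs of $L$ runs for each power of two $\theta\in[1,3n]$. It has at most $L^2$ entries and takes time $\tilde O(\sqrt n)$ to build.

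**Lemma 6.** *If $\pi(V_0)\ge1/4$, then w.h.p. the reference list meets $V_0$.*

*Proof.* Take $\theta\in[2\sqrt m,4\sqrt m)$, and call a node *light* if its degree is at most $\theta$. At most $2m/\theta\le\theta/2$ nodes are not light, so at least half the neighbors of each such node are light. The light nodes therefore have volume at least $2m/3$. An attempt keeps a node with probability at least $\sqrt m/(6n)\ge1/(7\sqrt n)$, so a run has an output with probability at least $1/2$.

Given that there is an output, it equals $w$ with probability at least $\pi_w/4$. For light $w$ this follows by staying at $w$, and otherwise by moving from a light neighbor. Each of the $L$ runs thus hits $V_0$ with probability at least $1/32$. □

### 4.2 Algorithm and Analysis

> **Algorithm 1: Monte Carlo Algorithm with a Certificate**
>
> **Input:** $\epsilon$, $\delta$, and an admissible triple $(T,\kappa,\omega)$
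>
> 1. Set $k_0=\max\{\frac12,\frac{\epsilon\kappa}{4\Theta}\}$ and $r=\big\lceil L^8n\big(\frac T{\epsilon^2\kappa}+\frac1{k_0}\big)\big\rceil$.
> 2. Run $r$ ranked walks. For each, compute $Y=\sum_jt_j/j$ and $Y'=\sum_{j:\,T<t_j\le2T}1/j$. Let $\bar Y$ and $\bar Y'$ be the averages.
> 3. Set $\hat{\mathcal K}=(n\bar Y+n-\ell-1)/2$ and $\hat\Lambda=n\bar Y'-\sum_{t=T+1}^{2T}1/t$. **Reject** if $\hat{\mathcal K}<\kappa$ or $\hat\Lambda>k_0/16$.
> 4. Build the reference list. For each scale $M$, draw $\lceil8L^2n/M\rceil$ uniform nodes, and keep those of degree at least $\omega/(2LM)$.
> 5. For each scale $M$, each node $v$ kept at that scale, and each reference node $w$, run $L$ trials for $(v,w,M)$. **Reject** if at least half of them succeed.
> 6. **Accept** and return $\hat{\mathcal K}$.

**Theorem 1.** *Let $G$ be any connected simple graph, and let $(T,\kappa,\omega)$ be admissible.*

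*(a) W.h.p., Algorithm 1 either rejects or returns $\hat{\mathcal K}$ with $|\hat{\mathcal K}-\mathcal K|\le\epsilon\mathcal K$.*

*(b) If $L\tau\le T<2L\tau$ and $\mathcal K/4<\kappa\le\mathcal K/2$, then w.h.p. it accepts within time*

$$\tilde O\Big(\frac\tau{\epsilon^2}+\frac\Theta\epsilon+\min\Big\{\frac n{\omega^{1/4}},\sqrt{\frac{nm}\omega}\Big\}\Big).$$

*Proof.* By Lemma 1, the means of $\hat{\mathcal K}$ and $\hat\Lambda$ are

$$\mathcal K_\ell:=\sum_{i\ge2}\frac{1-\lambda_i^{\ell+1}}{\sigma_i},\qquad \Lambda:=\sum_{i\ge2}\sum_{t=T+1}^{2T}\frac{\lambda_i^t}t .$$

A slow index has $\lambda_i^{2T}\ge1/4$, and every other index $i\ge2$ has $\lambda_i^\ell\le e^{-L/2}$. Hence

$$\Lambda\ge k/8,\qquad 0\le\mathcal K-\mathcal K_\ell\le\mathcal K_{\rm slow}+\epsilon\mathcal K/4 .\tag{6}$$

We have $Y\le TL^2$, $Y'\le L$, $n\mathbb EY\le2\mathcal K+L^3\kappa$, and $n\mathbb EY'\le\Lambda+1$. Apply (4) to $Y$ with $\gamma=\epsilon/L^4$, and to $Y'$ with $\gamma=1/L$. By the choice of $r$, w.h.p.

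$$|\hat{\mathcal K}-\mathcal K_\ell|\le\frac{\epsilon(\mathcal K+\kappa)}{16},\qquad|\hat\Lambda-\Lambda|\le\frac{\Lambda+k_0}{64}.\tag{7}$$

(a) Suppose first that $k\ge1$ and $\mathcal K_{\rm slow}\ge k\Theta$. By Lemmas 5 and 6, w.h.p. step 4 finds a node of $V_1$ at the right scale and a reference node in $V_0$. Step 5 then rejects w.h.p., by Hoeffding's inequality.

Otherwise $\mathcal K_{\rm slow}\le k\Theta$. Assume (7), and suppose that step 3 does not reject. From $\hat{\mathcal K}\ge\kappa$ we get $\kappa\le2\mathcal K$. From $\hat\Lambda\le k_0/16$ we get $\Lambda\le k_0/8$, so $k\le k_0$ by (6). Thus either $k=0$ or $k\le\epsilon\kappa/(4\Theta)$. In both cases $\mathcal K_{\rm slow}\le\epsilon\mathcal K/2$. Now (6) and (7) give $|\hat{\mathcal K}-\mathcal K|\le\epsilon\mathcal K$.

(b) Here $k=0$ and $\Lambda\le ne^{-L/2}$. By (6) and (7), w.h.p. step 3 does not reject.

From any starting node, the law of $X_T$ is within $n^{3/2}e^{-L/2}$ of $\pi$ in total variation. Every bundle is therefore within $0.01$ of a bundle of independent stationary walks, and a trial succeeds with probability at most $0.28$. By Hoeffding's inequality and a union bound, w.h.p. step 5 does not reject.

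By Lemma 1 and (4), step 2 takes time $\tilde O(r\mathcal K/n+\ell)$ w.h.p. Since $\mathcal K/n\le\tau$ and $\kappa/k_0\le4\Theta/\epsilon$, this is $\tilde O(\tau/\epsilon^2+\Theta/\epsilon)$. Step 4 takes time $\tilde O(\sqrt n+n/\sqrt\omega)$.

At most $4LMm/\omega$ nodes of $G$ meet the degree condition at scale $M$. So w.h.p. the number of kept nodes is $\tilde O(1+\min\{n/M,\,m/\omega\})$. Each costs $\tilde O(TN_M)=\tilde O(\sqrt M+TM/\sqrt\omega)$ in step 5, where we used $M\ge\sqrt\omega/L$. The total at this scale is

$$\tilde O\big(\sqrt n+nT/\sqrt\omega+\min\{n/\sqrt M,\ m\sqrt M/\omega\}\big).$$

The last minimum is $\tilde O(n/\omega^{1/4})$. It is also at most the geometric mean $\sqrt{nm/\omega}$ of its two terms. There are $O(\log n)$ scales. □

## 5 DYNAMIC MONTE CARLO ALGORITHM

By Theorem 1(a), it is safe to run Algorithm 1 with wrong parameters. We can therefore try all of them under a growing budget.

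> **Algorithm 2: Dynamic Monte Carlo Algorithm**
>
> **Input:** $\epsilon$, $\delta$
>
> For $B=1,2,4,\dots$ and for each admissible triple, run Algorithm 1 for at most $B$ operations. Return the first estimate that is accepted.

**Theorem 2.** *On every connected simple graph, with probability at least $1-\delta$, Algorithm 2 returns $\hat{\mathcal K}$ with $|\hat{\mathcal K}-\mathcal K|\le\epsilon\mathcal K$ in time $\tilde O(F/\epsilon+\tau/\epsilon^2)$, where*

$$F=\min\big\{n^{4/5}\tau^{1/10},\ (nm)^{1/3}\tau^{1/6}\big\}+n^{2/3}\tau^{5/6}.$$

*Proof.* Choose $T$ and $\kappa$ as in Theorem 1(b), and choose $\omega$ within a factor of two of $F/\sqrt\tau$. This triple is admissible because $\tau\le\mathcal K\le n^3$. The definition of $F$ gives

$$\frac{n\tau^{5/4}}{F^{1/2}}\le F,\qquad \min\Big\{\frac{n\tau^{1/8}}{F^{1/4}},\ \frac{(nm)^{1/2}\tau^{1/4}}{F^{1/2}}\Big\}\le F .$$

Hence $\Theta=\tilde O(F)$, and the bound in Theorem 1(b) is $\tilde O(F/\epsilon+\tau/\epsilon^2)$. This triple accepts w.h.p. once $B$ exceeds that bound.

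There are $O(L^4)$ runs up to that point. Cutting a run short can only suppress its output. A union bound over Theorem 1(a) completes the proof. □

When $\tau>n$, we can save queries by storing the short adjacency lists.

**Theorem 3.** *There is an algorithm that, on every connected simple graph and with probability at least $1-\delta$, returns $\hat{\mathcal K}$ with $|\hat{\mathcal K}-\mathcal K|\le\epsilon\mathcal K$ after $\tilde O(\mathcal Q(n,\tau)/\epsilon^2)$ queries.*

*Proof.* Consider the following variant of Algorithm 1. It reads all degrees, sets $U=\{v:d_v>\sqrt T\}$, and reads the adjacency lists of all nodes outside $U$. It then uses ranked walks for this $U$, sets $k_0=1/2$, and omits steps 4 and 5.

Equations (6) and (7) still hold. Under (7), acceptance implies $k=0$, so the variant satisfies Theorem 1(a). For $T$ and $\kappa$ as in Theorem 1(b), it accepts w.h.p., and $r=\tilde O(n/\epsilon^2)$.

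After the first $O(n\sqrt T)$ queries, only steps from $U$ need a query. For $i\ge2$ we have $1/\sigma_i\le2+4\tau(1-\sigma_i)^2$. Also, $\sum_id_vf_i(v)^2(1-\sigma_i)^2$ is the two-step return probability of the non-lazy walk at $v$. Hence

$$\mathcal K_U\le2n+4\tau\sum_{v\in U}\sum_{u\sim v}\frac1{d_ud_v}\le2n+\frac{4\tau n}{\sqrt T}=O(n\sqrt\tau).$$

By Lemma 1 and (4), w.h.p. the variant makes $\tilde O((n\sqrt\tau+\tau)/\epsilon^2)$ queries.

Run both versions inside Algorithm 2, with $B$ counting queries. Since $\tau=O(F)$ always, and $\tau\le n\sqrt\tau$ for $\tau\le n^2$, this proves the theorem for $\tau\le n^2$. Storing all answers limits the total to $O(n^2)$ queries in every case. □

## 6 LOWER BOUND

We show that any correct algorithm has to pay for one of the two checks in Algorithm 1. We hide a trap of large volume and connect it to the rest of the graph by a hidden chain of large resistance.

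**Hiding a clique.** A random $h$-lift of $K_{d+1}$ replaces each node by a *fiber* of $h$ nodes, and each edge by an independent uniform perfect matching between two fibers. It is a simple $d$-regular graph on $N=(d+1)h$ nodes.

Oliveira [13, Theorem 1.1] proved that, with probability at least $1-\eta$, all adjacency eigenvalues not inherited from $K_{d+1}$ have absolute value at most $16\sqrt{d\ln(2N/\eta)}$. So if $d\ge\ln^2N$, the second eigenvalue of the combinatorial Laplacian is at least $d/2$ with probability $1-o(1)$.

Let $\mathcal X_0$ be a random $h$-lift. Let $\mathcal X_1$ be the disjoint union of a random $(h-1)$-lift and a copy of $K_{d+1}$, which we call the *island*. A *sampling oracle* returns either a uniform node or a uniform neighbor of a chosen node that it has returned before. Nodes are named in order of first appearance.

**Lemma 7.** *Let $N\to\infty$ with $\ln^2N\le d\le h$, and let an algorithm make $o(N/\sqrt d)$ calls to the sampling oracle. Its transcripts on $\mathcal X_0$ and $\mathcal X_1$ have total variation distance $o(1)$. On $\mathcal X_1$, it sees at most $\sqrt d$ island nodes with probability $1-o(1)$.*

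The proof is in Appendix A.

**Construction.** Fix an integer $a$ with $8\le a\le n/\ln^6n$, and choose parameters as follows.

| Case | $d$ | $z$ | $\rho$ |
|---|---|---|---|
| I: $a\le n^{1/11}$ | $\lceil(n/a)^{2/5}\rceil$ | $1$ | $1$ |
| II: $a>n^{1/11}$ | $\lceil\max\{(n/a^2)^{1/3},\ln^2n\}\rceil$ | $\lceil a\sqrt d\rceil$ | $a^2$ |

Let $N=(d+1)h$ be the largest multiple of $d+1$ with $6Nz\le n$. For large $n$, we have $\ln^2N\le d\le h$ in both cases.

To *link* an edge $xy$ of one clique to an edge $x'y'$ of another, where $x<y$ and $x'<y'$, replace them by $xx'$ and $yy'$ in the same list positions. For $\mathcal X\in\{\mathcal X_0,\mathcal X_1\}$, build $G(\mathcal X)$ in three steps.

1. *Core.* Label the nodes of $\mathcal X$ by $1,\dots,N$ uniformly at random. Replace label $i$ by the *block* $\{(i-1)z+1,\dots,iz\}$. In Case I, the core is $\mathcal X$ with independently and uniformly ordered adjacency lists. In Case II, each block is a clique. Assign its $d$ incident edges of $\mathcal X$ to distinct, uniformly random *special* edges of the clique. For each edge of $\mathcal X$, link its two special edges.
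2. *Gadgets.* Each core node whose number is divisible by $a$ is the *home* of a gadget. A gadget has four $a$-cliques $A,B,C,D$, each with one uniformly random special edge. Link $A$ to $B$ and $C$ to $D$ at these edges. Join fixed nodes of $B$ and $C$ by a path with $a$ edges. Join the home to one fixed node of $A$ and one of $D$.
3. *Padding.* Attach leaves to fixed, distinct core nodes until there are exactly $n$ nodes. For large $n$, fewer than $Nz$ leaves are needed.

There are $J=\Theta(n/a)$ gadgets. All labels and list positions not described as random are fixed in advance.

**Lemma 8.** *There is an absolute constant $C_1$ such that, with probability $1-o(1)$, the graph $G(\mathcal X_0)$ is connected, has relaxation time at most $C_1a^2$, and has $\mathcal K\le C_1na$.*

*Proof.* We may assume that the Laplacian gap of $\mathcal X_0$ is at least $d/2$. In Case II, the number of special edges at a core node has mean $2d/z\le2z/a^2$, and $z>n^{1/11}$. By a Chernoff bound, we may assume that this number is at most $z/4$ at every core node. Each block then has Laplacian gap at least $z/2$.

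Let $f$ be any function on the nodes, and write $\mathcal E=\mathcal E(f)$. Let $g_i$ be the average of $f$ on block $i$, and shift $f$ so that $\sum_ig_i=0$. We claim that

$$\sum_i\sum_{u\in\text{block }i}(f(u)-g_i)^2\le\frac{2\mathcal E}z,\qquad\sum_ig_i^2\le\frac{9\mathcal E}d .\tag{8}$$

In Case I, the first sum is zero and the second bound follows from the gap of $\mathcal X_0$. In Case II, the first bound follows from the gap of the blocks. For the second, take one edge $xx'$ of the link between blocks $i$ and $j$, and use

$$(g_i-g_j)^2\le3\big[(g_i-f(x))^2+(f(x)-f(x'))^2+(f(x')-g_j)^2\big].$$

The sum over the edges of $\mathcal X_0$ is at most $3\mathcal E+3(z/4)(2\mathcal E/z)=4.5\,\mathcal E$. The gap of $\mathcal X_0$ now gives (8).

By (8), the core contributes $O(\mathcal E)$ to $\|f\|^2$ in Case I, and $O((1+z^2/d)\mathcal E)=O(a^2\mathcal E)$ in Case II. A block contains at most $z/a+1=O(d)$ homes, so (8) also gives $\sum_{\text{homes }u}f(u)^2=O(\mathcal E)$.

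In a gadget, clique nodes have degree at most $a$ and distance $O(1)$ from the home. Path nodes have degree $2$ and distance $O(a)$ from it. By Cauchy–Schwarz along shortest paths, a gadget with home $u$ contributes $O(a^2)(f(u)^2+\mathcal E')$, where $\mathcal E'$ is the energy of its own edges. A leaf $v$ attached to $u$ contributes at most $2f(u)^2+2(f(u)-f(v))^2$. Altogether $\|f\|^2=O(a^2\mathcal E)$, which bounds the relaxation time.

Fix a core node $x$. By (1) and (8), core nodes have resistance $O(1/d)$ to $x$ in Case I, and $O(1/z+1/d)$ in Case II. Together with the distances above, this gives $d_vR(v,x)=O(a)$ for every node $v$. Now apply (2). □

**Theorem 4.** *There is an absolute constant $\tau_0$ such that the following holds for large $n$. Suppose that an algorithm returns a value in $[\mathcal K/2,2\mathcal K]$ with probability at least $2/3$ on every connected simple graph with $n$ nodes. Then, for every $\tau\ge\tau_0$, there is such a graph with relaxation time at most $\tau$ on which the algorithm makes at least $\mathcal Q(n,\tau)/(\log n)^{O(1)}$ queries with probability at least $1/4$.*

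*Proof.* Let $\tau_0=64C_1$ and $a=\lfloor\min\{\sqrt{\tau/C_1},\,n/\ln^6n\}\rfloor$. Put $Q_0=\rho N/\sqrt d$ and $Q=Q_0/\ln^2n$.

In Case I, $Q_0=\Theta(n^{4/5}a^{1/5})$. In Case II, $Q_0=\Theta(na/d)=\Theta(\min\{n^{2/3}a^{5/3},\,na/\ln^2n\})$. Thus $Q\ge\mathcal Q(n,\tau)/(\log n)^{O(1)}$ in both cases. The blocks of the island have volume at least $W:=\rho d^2/2$, and the choice of $d$ gives

$$Q_0=O\big(a\min\{W,n\}\big).\tag{9}$$

Stop the algorithm after $Q$ queries. We compare its behavior on three random graphs.

*Step 1: special edges are hard to find.* Consider cliques with $b$ edges each, of which $s\le b/4$ are special. While fewer than $b/4$ edges of a clique have been probed, a probe finds a new special edge with probability at most $2s/b$. At most $4Q/b$ cliques receive $b/4$ probes or more. So the expected number of probes that find a new special edge is at most $6Qs/b$.

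Call a gadget *opened* if one of its special edges is probed. It follows that, in expectation, $O(Q/a^2)$ gadgets are opened and $O(Q/\rho)$ queries expose an edge of $\mathcal X$ at a new list position.

*Step 2: $G(\mathcal X_0)$ and $G(\mathcal X_1)$ are indistinguishable.* We simulate the algorithm with the sampling oracle of $\mathcal X$, generating labels and special edges as they are needed. Since $\mathcal X$ is regular, deciding whether a probed edge is special needs no oracle call.

- To assign a node to an unused label, draw uniform nodes until an unseen one appears.
- To expose an edge at a block, first assign a node to its label if necessary. Then draw neighbors until one appears that has no position in this block yet. If that neighbor is new, give it a uniform unused label. In Case II, place the other end of the link at a uniform undetermined edge of the neighbor's block.
- When a gadget is opened, assign a node to the label of its home block if it has none.

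This produces the correct distribution. An assignment takes $O(1)$ expected calls while fewer than $N/2$ nodes have been seen. Filling $p$ positions of a block takes at most $\sum_{i<p}d/(d-i)=O(p\log d)$ expected calls.

Stop the simulation after $N/\sqrt{d\ln n}$ calls. By Step 1, its expected number of calls is $O(Q\rho^{-1}\log n)=O(N/(\sqrt d\log n))$. So it reaches the limit with probability $o(1)$.

By Lemma 7, the transcripts on $G(\mathcal X_0)$ and $G(\mathcal X_1)$ are within $o(1)$ in total variation. Moreover, with probability $1-o(1)$, at most $\sqrt d$ island blocks contain the home of an opened gadget.

*Step 3: connecting the island.* Let $j=\lceil10C_1n/W\rceil+1$, which is $o(J)$. In $G(\mathcal X_1)$, choose distinct gadgets $1,\dots,j-1$ uniformly among those with homes off the island. Choose gadget $j$ uniformly among those with homes on the island. For each $i<j$, undo the links $C_i$–$D_i$ and $A_{i+1}$–$B_{i+1}$, and link $C_i$ to $B_{i+1}$ at their special edges. Call the result $G^*$. It is simple, and it is connected whenever the $(h-1)$-lift is, which has probability $1-o(1)$.

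The $j$ paths now lie in series between the two parts of the core. Take the function that is $0$ on the main side, is $1$ on the island side, and changes only along these paths, by $1/(ja)$ per edge. Its energy is $1/(ja)$, and both sides have volume at least $W$. Hence

$$\mathcal K(G^*)\ge\tau(G^*)\ge Wja/2\ge5C_1na .$$

The runs on $G(\mathcal X_1)$ and $G^*$ coincide unless the first run opens a chosen gadget. Given $G(\mathcal X_1)$, the choices are independent of that run. At least $J/2$ gadgets are off the island. By Step 1 and (9), one of the first $j-1$ is opened with probability

$$O\Big(\frac{jQ}{a^2J}\Big)=O\Big(\frac Q{aW}+\frac Q{an}\Big)=o(1).$$

For gadget $j$ we use Step 2. In Case II, every block has $\Theta(\sqrt d)$ homes, so an $O(1/\sqrt d)$ fraction of the island's gadgets is opened. In Case I, we have $d\ge n^{4/11}$. The number of homes on the island is hypergeometric, and it is at least $d/(2a)$ with probability $1-o(1)$. In particular, gadget $j$ exists with this probability. The opened fraction is then at most $2a/\sqrt d=o(1)$. So the transcripts on $G(\mathcal X_0)$ and $G^*$ are within $o(1)$.

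*Step 4: conclusion.* Suppose that, on every connected graph with relaxation time at most $\tau$, the algorithm exceeds $Q$ queries with probability below $1/4$. By Lemma 8, on $G(\mathcal X_0)$ it returns a value at most $2C_1na$ within $Q$ queries with probability at least $5/12-o(1)$. The same then holds on $G^*$. Such an answer is wrong on $G^*$, so its probability is at most $1/3+o(1)$. This is a contradiction. □

## 7 DISCUSSION

The exponents come from one trade-off. Up to logarithmic factors, ruling out traps of volume above $\omega$ costs $n/\omega^{1/4}+n\tau/\sqrt\omega$. Smaller traps can affect $\mathcal K$ only if there are many slow eigenvalues, and ruling that out costs $\omega\sqrt\tau$. Balancing the last cost against each of the first two gives $n^{4/5}\tau^{1/10}$ and $n^{2/3}\tau^{5/6}$. Algorithm 1 may accept a graph whose relaxation time exceeds $T$, because it tolerates up to $k_0$ slow eigenvalues.

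The results have several limits. The proofs use that the graph is simple, unweighted and undirected. The algorithm needs $n$ and uniform nodes, so it does not apply to the pure crawling model discussed in [10]. For $\tau\le n$ our bounds settle the running time as well as the number of queries, but for $\tau>n$ they settle only the latter. We do not claim that the dependence on $\epsilon$ or on $m$ is optimal. The powers of $L$ were chosen to simplify the proofs, and we have not evaluated the algorithm experimentally.

## 8 CONCLUSION

We have shown that a Monte Carlo estimate of Kemeny's constant on a connected simple graph can be certified without any prior knowledge of the spectrum. For constant accuracy, the worst-case cost on graphs with relaxation time at most $\tau\ge\tau_0$ is $\tilde\Theta(\mathcal Q(n,\tau))$ queries. In the adjacency-list model, this gives the dynamic approach of [10] a provably correct stopping rule whose worst-case query cost is optimal up to polylogarithmic factors.

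## A PROOF OF LEMMA 7

We expose the random graph as it is queried, as in [6]. Let $q=o(N/\sqrt d)=o(h\sqrt d)$ be the number of calls. We compare both graphs with a random $(h-1)$-lift $\mathcal X'$.

**Comparing $\mathcal X_0$ with $\mathcal X'$.** Let the oracle also reveal the fiber of each answer. Given the history, this fiber has the same law in both graphs, and each fiber has probability at most $1/d$. Stop if some fiber receives $h/2$ answers. Since $q/d=o(h)$, a Chernoff bound shows that this happens with probability at most $(d+1)2^{-h/2}=o(1)$.

Given the fiber, the answer may be determined by an edge that is already known. Otherwise it is uniform over a set of candidates in that fiber. The seen candidates are the same in the two graphs. There are at least $h/2$ unseen candidates in $\mathcal X_0$, and exactly one fewer in $\mathcal X'$. So every outcome has likelihood ratio $1+O(1/h)$, and each call adds $O(1/h^2)$ to the Kullback–Leibler divergence. The total is $O(q/h^2)=o(1)$. By Pinsker's inequality [15], the transcripts are within $o(1)$.

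**Comparing $\mathcal X'$ with $\mathcal X_1$.** Fix $\mathcal X'$. Mark each uniform-node call independently with probability $1/h$. Mark a neighbor call if its argument was first returned by a marked call.

The oracle of $\mathcal X_1$ is obtained by answering marked calls in the island and all other calls in $\mathcal X'$. The oracle of $\mathcal X'$ is obtained by answering all calls in $\mathcal X'$. In the second case, the marks of the uniform-node calls are independent of the transcript. Every call descends from exactly one such call, so the expected number of marked calls is at most $q/h=o(\sqrt d)$. Choose an integer $g$ with $q/h=o(g)$ and $g=o(\sqrt d)$.

Consider a hybrid run that answers unmarked calls in $\mathcal X'$ and gives every marked call a fresh name. It stops if a $(g+1)$-th marked call is requested. Its marked calls form a rooted forest. Given this run, execute the calls of the forest with independent randomness, either in the island or in $\mathcal X'$.

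In both cases, two given marked answers coincide with probability at most $1/d$. In $\mathcal X'$, each marked answer is uniform by regularity, so it equals some unmarked answer with probability $O(q/N)$. The probability of any such coincidence is therefore $O(g^2/d+gq/N)=o(1)$.

Couple the real runs to the hybrid run by using the same marks and the same randomness for each call. If there is no coincidence, induction on the calls shows that the real run agrees with the hybrid run for as long as the latter continues. By Markov's inequality, the real run on $\mathcal X'$ makes more than $g$ marked calls with probability $o(1)$. So the hybrid run stops early with probability $o(1)$.

Hence all three runs agree with probability $1-o(1)$. On this event, the run on $\mathcal X_1$ sees at most $g\le\sqrt d$ island nodes. □
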